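\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Pe}{\mathbb{P}}
\newcommand{\V}{c\mathbf{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\pspan}{pspan}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\cm}{cm}
\DeclareMathOperator{\Diag}{Diag}

\title{Limits of Basis Enumeration for the Cosine Measure\\ of a Positive Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
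\maketitle

\begin{abstract}
The algorithm of Hare and Jarry-Bolduc finds the cosine measure of a positive basis of $\R^n$, and the unit vectors that attain it (the \emph{cosine vectors}), by examining every linear basis in the set. This paper studies how much of that work can be avoided. It is proven that, in a positive basis with fewer than $2n$ vectors, every linear basis becomes the unique optimal one after a suitable invertible linear map. Hence no basis can be discarded using only the linear dependencies among the unnormalized vectors. The largest number of bases is determined for every size, which answers a question of Hare and Jarry-Bolduc. In the worst case it grows at the exponential rate $(3+\sqrt5)/2\approx 2.618$. It is also proven that a positive basis can have more than the $2^n$ cosine vectors of the coordinate directions if and only if $n\ge 12$. The largest number of cosine vectors is found exactly for sizes $2n-3$ to $2n$, and over all sizes it lies between $\frac{8}{19}(2.053)^n$ and $2(2.2)^n$. The lower bound applies to the running time of any algorithm that lists the cosine vectors.
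\end{abstract}

\section{Introduction}

A positive basis is an inclusion-minimal set of vectors whose nonnegative combinations fill $\R^n$. The notion goes back to Davis \cite{Davis1954}, who showed that the size $s$ of such a set satisfies $n+1\le s\le 2n$. Direct search methods poll along positive bases, and their convergence estimates depend on the cosine measure of the polling set \cite{Kolda2003}. The structure of positive bases is reviewed in \cite{Regis2016}, and a description by diagrams was given by Shephard \cite{Shephard1971}.

In 2020, Hare and Jarry-Bolduc \cite{Hare2020} gave a finite algorithm that returns the cosine measure and the cosine vector set. It performs one iteration for each linear basis in the input. They counted $n+1$ iterations for a minimal positive basis ($s=n+1$) and $2^n$ for a maximal one ($s=2n$). They asked for the largest number of bases at the intermediate sizes, and suggested that the structure of positive bases might be used to recognize the bases cheaply and so accelerate the method.

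Several related results have appeared since. Regis \cite{Regis2021} outlined an enumeration for arbitrary finite sets. For general positive spanning sets the problem is NP-hard (see \cite{Jones2020} and the discussion in \cite{HareSun2025}), while orthogonally structured positive bases can be handled in polynomial time \cite{Hare2024}. The closest work is that of Hare and Sun \cite{HareSun2025}, who identify the cosine vectors with the farthest vertices of a polytope and enumerate vertices instead of bases. These works do not determine which bases of a positive basis can be optimal, or how many can be optimal simultaneously.

This paper addresses both questions, through three results for $n\ge2$.
\begin{itemize}
\item[i.] \emph{Every basis can be optimal.} If $\D$ is a positive basis of size $s<2n$ and $\B\subset\D$ is a basis, then $T\B$ is the only optimal basis of $T\D$ for some invertible matrix $T$. A slightly weaker property characterizes positive bases among finite positive spanning sets (Theorem~\ref{thm:every}).
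\item[ii.] \emph{The number of bases.} The largest number of bases in a positive basis of size $n+k$ is exactly $\sum_j\binom kj\binom{n-k}{j}2^{k-j}$ (Theorem~\ref{thm:count}). When $k<n$, a rule that selects bases from the linear dependencies of the unnormalized input alone must keep all of them (Corollary~\ref{cor:prune}).
\item[iii.] \emph{The number of cosine vectors.} Some positive bases have at least $\frac8{19}(2.053)^n$ cosine vectors. Hence no algorithm, whatever information it uses, can list the cosine vector set of every positive basis in $2^nn^{O(1)}$ operations. The largest number of cosine vectors is determined exactly for $s\ge2n-3$, and up to a constant factor when $2n-s$ is fixed. It first exceeds $2^n$ in dimension $12$ (Theorems~\ref{thm:exact} and~\ref{thm:growth}).
\end{itemize}

Section~\ref{sec:prel} collects definitions and background results. Section~\ref{sec:main} gives the two constructions, one making a prescribed basis optimal and one making many bases optimal at once. Section~\ref{sec:complexity} derives the lower bounds and compares them with upper bounds. Section~\ref{sec:conclusion} lists questions that remain open.

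\section{Preliminaries}\label{sec:prel}

A finite set of vectors is identified with the matrix having these vectors as columns. For a subset $\B$ of $\{d_1,\dots,d_s\}$, the notation $l\in\B$ abbreviates $d_l\in\B$. The word \emph{basis}, used alone, means a linear basis of $\R^n$. The coordinate vectors are denoted $e_i$, and $\one$ is the vector of ones. Unless stated otherwise, $n\ge2$.

\begin{definition}[Positive spanning set and positive basis]
Let $\pspan(\Pe)$ denote the set of nonnegative combinations of the vectors of $\Pe$. A finite set $\Pe$ of nonzero vectors is a positive spanning set of $\R^n$ if $\pspan(\Pe)=\R^n$. It is a positive basis if, in addition, $d\notin\pspan(\Pe\setminus\{d\})$ for each $d\in\Pe$.
\end{definition}

\begin{proposition}[see \cite{Davis1954,Regis2016}]\label{prop:basic}
A finite set $\Pe$ positively spans $\R^n$ if and only if it spans $\R^n$ and $\Pe\lambda=0$ for some $\lambda$ with all entries positive. In that case, $\Pe\setminus\{d\}$ spans $\R^n$ for each $d\in\Pe$.
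\end{proposition}

\begin{definition}[Cosine measure, cosine vectors and active set]
For a positive spanning set $\Pe$, the cosine measure is
$$\cm(\Pe)=\min_{\|u\|=1}\ \max_{d\in\Pe}\frac{d^\top u}{\|d\|}.$$
The minimizers are the cosine vectors, and they form the set $\V(\Pe)$. The active set of a cosine vector $u$ consists of the $d\in\Pe$ that attain the inner maximum.
\end{definition}

The algorithm of \cite{Hare2020} will be called \emph{basis enumeration}. For each basis $\B\subset\Pe$, it finds the unique unit vector $u_\B$ for which $d^\top u_\B/\|d\|$ takes a common positive value $\gamma_\B$ on $\B$, and it computes
$$\mathring p_\B=\max_{d\in\Pe}\frac{d^\top u_\B}{\|d\|}.$$
The smallest $\mathring p_\B$ equals $\cm(\Pe)$. The bases attaining it are called \emph{optimal}, and their vectors $u_\B$ form $\V(\Pe)$.

Given a positive spanning set $\Pe=[d_1\ \cdots\ d_s]$ and a nonnegative $b\in\R^s$, define the polytope
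$$P(b)=\{x\in\R^n: d_l^\top x\le b_l,\ l=1,\dots,s\}.$$
For a basis $\B\subset\Pe$, let $x_\B(b)$ be the solution of $d_l^\top x=b_l$, $l\in\B$. Every vertex of $P(b)$ has this form.

\begin{lemma}[{\cite[Section 3]{HareSun2025}}]\label{lem:far}
Let $b_l=\|d_l\|$ for all $l$. The map $x\mapsto x/\|x\|$ is a bijection from the points of largest norm in $P(b)$ onto $\V(\Pe)$. These points are vertices, their norm is $1/\cm(\Pe)$, and their tight constraints are the active sets.
\end{lemma}

Indeed, the ray through a unit vector $u$ leaves $P(b)$ at distance $(\max_l d_l^\top u/\|d_l\|)^{-1}$ from the origin.

\begin{lemma}\label{lem:sum}
Let $\D_1$ and $\D_2$ be positive bases of two nonzero subspaces of $\R^n$ that are orthogonal complements. Then $\D=\D_1\cup\D_2$ is a positive basis of $\R^n$, and
$$|\V(\D)|=|\V(\D_1)|\,|\V(\D_2)|,\qquad \cm(\D)^{-2}=\cm(\D_1)^{-2}+\cm(\D_2)^{-2},$$
where the quantities for $\D_1$ and $\D_2$ are computed in their subspaces.
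\end{lemma}
\begin{proof}
The first claim follows by projecting onto the two subspaces. The polytope of Lemma~\ref{lem:far} for $\D$ is the product of those for $\D_1$ and $\D_2$, and squared norms add.
\end{proof}

The linear dependencies of a positive basis $\D$ of size $s=n+k$ form the $k$-dimensional space $\Lambda=\ker\D\subset\R^s$. Let $\Lambda_+$ be the set of nonnegative vectors of $\Lambda$. By Proposition~\ref{prop:basic}, it is a pointed polyhedral cone of dimension $k$, so it has $r\ge k$ facets. (If $k=1$, the only facet is $\{0\}$.) The next lemma restates Shephard's observation \cite{Shephard1971} that each vertex of the diagram of a positive basis occurs at least twice. A proof is included for completeness.

\begin{lemma}\label{lem:pairs}
After the vectors of $\D$ are multiplied by suitable positive scalars, there are disjoint pairs of indices $\{p_j,p_j'\}$, $j=1,\dots,r$, with the following properties.
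\begin{itemize}
\item[i.] Every $\lambda\in\Lambda$ has $\lambda_{p_j}=\lambda_{p_j'}$, and the $j$th facet of $\Lambda_+$ is given by $\lambda_{p_j}=0$. In particular, a vector of $\Lambda$ that is nonnegative on the pairs belongs to $\Lambda_+$.
\item[ii.] For each $j$, there is $t_j\in\R^n$ with $\D^\top t_j=e_{p_j}-e_{p_j'}$. In particular, every basis in $\D$ meets every pair.
\item[iii.] For each unpaired index $i$, there are $w_i\in\R^n$ and $\alpha_{ij}\ge0$ with
$$\D^\top w_i=-e_i+\sum_{j=1}^r\alpha_{ij}(e_{p_j}+e_{p_j'}).$$
\end{itemize}
\end{lemma}
\begin{proof}
On each facet of $\Lambda_+$ some coordinate $\lambda_l$ vanishes identically. If no other coordinate did, then a relative interior point of the facet would be positive outside position $l$. By Proposition~\ref{prop:basic}, $\D\setminus\{d_l\}$ would positively span $\R^n$, which is impossible. So two vanishing coordinates $p_j,p_j'$ can be chosen for the $j$th facet. No coordinate vanishes on all of $\Lambda$, so none vanishes on two facets, and the pairs are disjoint.

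As linear functions on $\Lambda$, the coordinates $\lambda_{p_j}$ and $\lambda_{p_j'}$ have the same kernel and are positive at a common point. Rescaling $d_{p_j'}$ makes them equal, which gives (i). The range of $\D^\top$ is $\Lambda^\perp$, so $t_j$ exists. A basis missing the $j$th pair would be orthogonal to $t_j\ne0$, which completes (ii). Finally, by (i) and Farkas' lemma, $\lambda_i=\sum_j\alpha_{ij}(\lambda_{p_j}+\lambda_{p_j'})$ on $\Lambda$ for some $\alpha_{ij}\geq0$. This gives (iii).
\end{proof}

The last background result is McMullen's upper bound theorem, in its dual form.

\begin{theorem}[\cite{McMullen1970}]\label{thm:ubt}
Let $k\ge1$ and $j\ge0$. A polytope of dimension $j$ with at most $j+k$ facets has at most
$$\Phi_k(j)=\binom{k+\lfloor j/2\rfloor}{k}+\binom{k+\lfloor (j-1)/2\rfloor}{k}$$
vertices.
\end{theorem}

Note that $\Phi_k(0)=1$, $\Phi_k(1)=2$, $\Phi_k(2)=k+2$ and $\Phi_k(3)=2k+2$.

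\section{Main results}\label{sec:main}

The first goal is to make a prescribed basis $\B$ optimal. The idea is to contract $\R^n$ along a vector $c\in\pspan(\B)$. This opens two large gaps between the directions, one on each side of the hyperplane to which the set collapses. Condition (b) below ensures that $\B$ bounds one of the gaps, and condition (a) ensures that this gap is the larger one.

\begin{lemma}\label{lem:flat}
Let $\D=[d_1\ \cdots\ d_s]$ be a positive basis and let $\B\subset\D$ be a basis. Let $\mu\in\Lambda_+$ and $c=\sum_{l\in\B}\mu_ld_l$. Let $M$ be a matrix with $Mc=0$, and set $b_l=\|Md_l\|$. Suppose that
\begin{itemize}
\item[(a)] $\sum_{l\in\B}\mu_lb_l>\sum_{l\notin\B}\mu_lb_l$, and
\item[(b)] $d_l^\top x_\B(b)<b_l$ for all $l\notin\B$.
\end{itemize}
Then there is an invertible $T$ such that $T\D$ has exactly one cosine vector, and its active set is $T\B$.
\end{lemma}
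\begin{proof}
By (a), $\mu_l>0$ for some $l\in\B$, so $c\ne0$. Let $G=M^\top M$, so that $b_l=(d_l^\top Gd_l)^{1/2}$. Add $\theta$ times a strictly positive vector of $\Lambda$ to $\mu$, let $\Pi$ be the orthogonal projector onto the hyperplane orthogonal to the new $c$, and replace $G$ by $\Pi(G+\theta I)\Pi$. As $\theta\downarrow0$ the new data converge to the old, so (a) and (b) persist for small $\theta>0$. After scaling $\mu$, it may therefore be assumed that $\mu$ is strictly positive, $\ker G=\spann(c)$ and $\|c\|=1$.

Let $\alpha=\sum_{l\in\B}\mu_lb_l$. Since $\D\mu=0$, every $x\in P(b)$ satisfies
$$c^\top x=\sum_{l\in\B}\mu_ld_l^\top x\le\alpha
\qquad\text{and}\qquad
-c^\top x=\sum_{l\notin\B}\mu_ld_l^\top x\le\sum_{l\notin\B}\mu_lb_l<\alpha .$$
The first inequality is tight only at $x_\B(b)$, which lies in $P(b)$ by (b). Hence $x_\B(b)$ is the unique maximizer of $(c^\top x)^2$ on $P(b)$.

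For $\eta>0$, let $T_\eta=(G+\eta cc^\top)^{1/2}$ and $b^\eta_l=\|T_\eta d_l\|$. Then $b^\eta\ge b$, and $b^\eta\to b$ as $\eta\downarrow0$. The polytope of Lemma~\ref{lem:far} for $T_\eta\D$ is $T_\eta^{-1}P(b^\eta)$. So the cosine vectors of $T_\eta\D$ correspond to the maximizers on $P(b^\eta)$ of
$$\eta\|T_\eta^{-1}x\|^2=(c^\top x)^2+\eta\,x^\top G^\dagger x,$$
where $G^\dagger$ is the pseudoinverse. Each maximizer equals $x_{\B'}(b^\eta)$ for some basis $\B'$.

Suppose that a fixed $\B'$ gives a maximizer along a sequence $\eta\downarrow0$. The maximum is at least $\alpha^2$, because $x_\B(b)\in P(b^\eta)$. In the limit, $x_{\B'}(b)\in P(b)$ and $(c^\top x_{\B'}(b))^2\ge\alpha^2$. Thus $x_{\B'}(b)=x_\B(b)$, and (b) forces $\B'=\B$. As there are finitely many bases, $x_\B(b^\eta)$ is the only maximizer for all small $\eta$. By (b) and continuity, its tight constraints are then exactly those of $\B$.
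\end{proof}

The pairs of Lemma~\ref{lem:pairs} leave enough freedom to satisfy (a) and (b) for every basis.

\begin{theorem}\label{thm:every}
Let $\D$ be a positive basis of $\R^n$ of size $s$, and let $\B\subset\D$ be a basis.
\begin{itemize}
\item[i.] If $s<2n$, then there is an invertible $T$ such that $\V(T\D)=\{u_{T\B}\}$ and the active set of $u_{T\B}$ is $T\B$.
\item[ii.] If $s=2n$, then there is an invertible $T$ such that $\V(T\D)=\{u_{T\B},-u_{T\B}\}$ and the active set of $u_{T\B}$ is $T\B$.
\end{itemize}
Conversely, a finite positive spanning set $\Pe$ that is not a positive basis contains a basis $\B$ such that, for every invertible $T$, no cosine vector of $T\Pe$ has active set $T\B$.
\end{theorem}
\begin{proof}
(i) Positive rescaling of the vectors does not affect the claim, so the notation of Lemma~\ref{lem:pairs} can be used. Label each pair so that $p_j\in\B$. Let
$$J_0=\{j:p_j'\in\B\},\qquad J_1=\{j:p_j'\notin\B\},$$
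and let $U$ be the set of unpaired indices outside $\B$.

\emph{Case 1: $U\ne\emptyset$ or $J_0\ne\emptyset$.} The first step is to find $x^0\in\R^n$ and numbers $\beta_j\ge0$ ($j\in J_0$), at least one of them positive, such that
\begin{equation}\label{eq:x0}
\begin{aligned}
d_{p_j}^\top x^0=d_{p_j'}^\top x^0&=\beta_j&&\text{for } j\in J_0,\\
d_i^\top x^0&=0&&\text{for unpaired } i\in\B,\\
d_i^\top x^0&=-1&&\text{for } i\in U.
\end{aligned}
\end{equation}
If $U=\emptyset$, then \eqref{eq:x0} involves only vectors of $\B$, so it can be solved with all $\beta_j=1$. If $U\ne\emptyset$, then $x^0=\sum_{i\in U}w_i$ satisfies \eqref{eq:x0} with $\beta_j=\sum_{i\in U}\alpha_{ij}\geq0$. If no $\beta_j$ with $j\in J_0$ were positive, the vector $x^0-\sum_{j\in J_1}(d_{p_j}^\top x^0)t_j$ would be orthogonal to $\B$, and hence zero. This is impossible, as its dot product with $d_i$ is $-1$ for $i\in U$.

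Next, choose $\mu\in\Lambda_+$ and vectors $z_1,\dots,z_r\in\R^2$. For $j\in J_0$, let $z_j$ be any vector of norm $\beta_j$. The remaining choices depend on a large number $K$.
\begin{itemize}
\item If $|J_1|\ne1$, let $\mu$ be strictly positive. Take unit vectors $\zeta_j\in\R^2$, $j\in J_1$, with sum zero, and set $z_j=K\zeta_j/\mu_{p_j}$.
\item If $J_1=\{j\}$, let $\mu$ be a relative interior point of the $j$th facet of $\Lambda_+$. It vanishes on the $j$th pair and is positive on all other pairs. Let $z_j$ be any vector of norm $K$.
\end{itemize}
Either way, $\mu_{p_j}>0$ for $j\in J_0$, and $\sum_{j\in J_1}\mu_{p_j}z_j=0$.

Define $M=\sum_{j=1}^r z_jt_j^\top$. Then $Md_{p_j}=z_j$, $Md_{p_j'}=-z_j$, and $Md_i=0$ for unpaired $i$. Since $\mu_{p_j}=\mu_{p_j'}$, the vectors $c$ and $b$ of Lemma~\ref{lem:flat} satisfy
$$Mc=\sum_{j\in J_1}\mu_{p_j}z_j=0,\qquad
\sum_{l\in\B}\mu_lb_l-\sum_{l\notin\B}\mu_lb_l=2\sum_{j\in J_0}\mu_{p_j}\beta_j>0 .$$
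This is (a). By \eqref{eq:x0},
$$x_\B(b)=x^0+\sum_{j\in J_1}\bigl(\|z_j\|-d_{p_j}^\top x^0\bigr)t_j .$$
Hence $d_i^\top x_\B(b)=-1<0=b_i$ for $i\in U$. For $j\in J_1$,
$$d_{p_j'}^\top x_\B(b)=(d_{p_j}+d_{p_j'})^\top x^0-\|z_j\|<\|z_j\|=b_{p_j'}$$
once $K$ is large. This is (b), and Lemma~\ref{lem:flat} applies.

\emph{Case 2: $U=J_0=\emptyset$.} The indices outside $\B$ are $p_1',\dots,p_r'$, so $r=s-n$. Expanding $d_{p_j'}$ in the basis $\B$ gives $\lambda^j\in\Lambda$ that equals $1$ at $p_j'$ and $0$ at the other indices outside $\B$. These vectors form a basis of $\Lambda$. By Lemma~\ref{lem:pairs}(i), $\lambda^j_{p_j}=1$ and $\lambda^j\in\Lambda_+$.

Since $s<2n$, it follows that $s>2r$, so there is an unpaired index $i$. As $\Lambda$ contains a strictly positive vector, $\lambda^h_i>0$ for some $h$. Take $\mu=\lambda^h$, so that $c=-d_{p_h'}$, and let $M$ be the orthogonal projector onto $c^\perp$. The vector $c$ has at least two nonzero coordinates in the basis $\B$, so $b_l>0$ for all $l\in\B$. The left side of (a) is therefore positive, while the right side is $b_{p_h'}=0$. Moreover,
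$$d_{p_j'}^\top x_\B(b)=-\sum_{l\in\B}\lambda^j_lb_l<0\le b_{p_j'}$$
for every $j$, which is (b). Lemma~\ref{lem:flat} applies again.

(ii) Up to positive rescaling, $\D=[\B\ \ {-\B}]$ \cite[Theorem 6.3]{Regis2016}. Choose $T$ so that $T\B$ has Gram matrix $G=(1+\tau)I-\tau\one\one^\top$, where $0<\tau<1/(n-1)$. The vertices of the polytope of Lemma~\ref{lem:far} for $T\D$ solve $(T\B)^\top x=\sigma$ with $\sigma\in\{-1,1\}^n$, and their squared norms are $\sigma^\top G^{-1}\sigma$. All entries of $G^{-1}$ are positive, so the maximum is attained exactly at $\sigma=\pm\one$.

For the converse, let $d\in\Pe$ lie in $\pspan(\Pe\setminus\{d\})$. By Carath\'eodory's theorem and Proposition~\ref{prop:basic}, $d\in\pspan(\B)$ for some basis $\B\subset\Pe\setminus\{d\}$. For any invertible $T$, the unit vector $Td/\|Td\|$ is a nonnegative combination of the normalized vectors of $T\B$. By the triangle inequality, the coefficients sum to at least $1$. So an active set that contains $T\B$ also contains $Td$.
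\end{proof}

The second goal is to make many bases optimal at once. The construction starts from a polytope $Q$ whose vertices lie on a sphere, and splits each facet that misses a chosen vertex into two. This is the wedge operation of Klee and Walkup \cite{Klee1967}. The sphere is encoded by an indefinite quadratic form, as is customary for inscribed polytopes (see \cite{Chen2017}). The difficulty is to place all facets at the same distance from the centre of the sphere while making their normals a positive basis. Recall that an $m$-dimensional polytope is \emph{simple} if each vertex lies on exactly $m$ facets.

\begin{theorem}\label{thm:lift}
Let $m\ge2$. Let $Q\subset\R^m$ be a simple $m$-dimensional polytope with $n$ facets and with all vertices on the unit sphere. Fix a vertex $v$. For each vertex $w$, let $h(w)$ be the number of facets that contain $w$ but not $v$. Then there is a positive basis $\D$ of $\R^n$ of size $2n-m$ with
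$$|\V(\D)|=\sum_{w}2^{\,n-m-h(w)},$$
where the sum is over the vertices of $Q$.
\end{theorem}
\begin{proof}
Write $\hat w=(1,w)\in\R^{m+1}$. The cone generated by the vectors $\hat w$, for $w$ a vertex, has the form
$$C=\{y\in\R^{m+1}:a_l^\top y\ge0,\ l=1,\dots,n\},$$
with one inequality for each facet of $Q$. Number the facets so that $v$ lies on facets $1,\dots,m$, and let $J=\{m+1,\dots,n\}$. Below, $i$ ranges over $\{1,\dots,m\}$ and $j$ over $J$.

Let $L=\Diag(1,-1,\dots,-1)$. For vertices $w$ and $w'$, the number $\hat w^\top L\hat w'=1-w^\top w'$ is zero if $w=w'$ and positive otherwise. Hence $y^\top Ly\ge0$ on $C$, with equality exactly on the rays through the vectors $\hat w$. Each facet has at least two vertices, so its hyperplane meets the open unit ball. This means that $a_l^\top La_l<0$.

Let $v_i$ be the neighbour of $v$ that is not on facet $i$, and let $r_i$ be the positive multiple of $\hat v_i$ with $a_i^\top r_i=1$. Then $a_l^\top r_i=0$ for the other $l\le m$, and $\hat v^\top Lr_i>0$.

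\emph{Step 1: choice of parameters.} For $\delta\in\R$, $\xi\in\R^m$ and $z\in\R^J$, set
$$\bar y=\sum_i\xi_ir_i,\qquad S=L+\delta^2\sum_jz_ja_ja_j^\top,$$
and consider the $n$ equations
\begin{equation}\label{eq:ift}
\xi_i^2+a_i^\top S^{-1}a_i=0,\qquad
\bigl(a_j^\top(\hat v+\delta\bar y)\bigr)^2+\delta^2a_j^\top S^{-1}a_j-\frac1{z_j}=0 .
\end{equation}
At $\delta=0$ they have the positive solution $\xi_i=(-a_i^\top La_i)^{1/2}$, $z_j=(a_j^\top\hat v)^{-2}$. There, the Jacobian with respect to $(\xi,z)$ is diagonal, with nonzero entries $2\xi_i$ and $z_j^{-2}$. By the implicit function theorem, the solution extends continuously to small $\delta>0$. For such $\delta$, let
$$\epsilon_j=\delta^2z_j>0,\qquad o=\hat v/\delta+\bar y.$$
If $\delta$ is small enough, then $S$ has one positive and $m$ negative eigenvalues, and $a_l^\top o>0$ for all $l$. Since $a_i^\top o=\xi_i$, equations \eqref{eq:ift} become
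\begin{equation}\label{eq:centre}
a_i^\top S^{-1}a_i=-(a_i^\top o)^2,\qquad a_j^\top S^{-1}a_j-\epsilon_j^{-1}=-(a_j^\top o)^2 .
\end{equation}

\emph{Step 2: the vectors.} On $\R^{m+1}\times\R^J=\R^{n+1}$, consider the block diagonal matrix $W=\Diag(S,-\Diag(\epsilon))$. It has one positive and $n$ negative eigenvalues, and
\begin{equation}\label{eq:form}
(y,t)^\top W(y,t)=y^\top Ly+\sum_j\epsilon_j\bigl((a_j^\top y)^2-t_j^2\bigr).
\end{equation}
Let $\bar o=(o,0)$, and let $\mathcal N$ consist of the $2n-m$ vectors
$$f_i=\frac{(a_i,0)}{a_i^\top o},\qquad f_j^\pm=\frac{(a_j,\pm e_j)}{a_j^\top o}.$$
Each $f\in\mathcal N$ has $f^\top\bar o=1$ and, by \eqref{eq:centre}, $f^\top W^{-1}f=-1$. By \eqref{eq:form}, $\bar o^\top W\bar o=R^2$ for some $R>0$. Thus $W$ is negative definite on the hyperplane $H=\{g:\bar o^\top Wg=0\}$. Choose an $(n+1)\times n$ matrix $E$ with range $H$ and $E^\top WE=-I$. Then $W^{-1}=\bar o\bar o^\top/R^2-EE^\top$. Define
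$$\D=\{d_f:f\in\mathcal N\},\qquad d_f=-E^\top f.$$
All of these vectors have the same length, since $\|d_f\|^2=f^\top EE^\top f=1+R^{-2}$.

\emph{Step 3: the cosine vectors.} For $x\in\R^n$,
$$f^\top(\bar o+Ex)=1-d_f^\top x,\qquad(\bar o+Ex)^\top W(\bar o+Ex)=R^2-\|x\|^2 .$$
So $x\mapsto\bar o+Ex$ maps $P=\{x:d_f^\top x\le1\text{ for all }f\}$ bijectively onto the intersection of $\bar o+H$ with the cone
$$\bar C=\{(y,t):y\in C,\ |t_j|\le a_j^\top y\text{ for all }j\}.$$
The form \eqref{eq:form} is nonnegative on $\bar C$, so $\|x\|\le R$ on $P$. In particular, $P$ is bounded and $\D$ positively spans $\R^n$.

On $\bar C$, the form vanishes exactly on the rays through the points $g=(\hat w,t)$, where $w$ is a vertex of $Q$ and $t_j=\pm a_j^\top\hat w$ for all $j$. A vertex $w$ gives $2^{n-m-h(w)}$ such points. For each of them, $\bar o^\top Wg\ne0$, because $W$ is negative definite on $H$. Also $\bar o+\theta g\in\bar C$ for all $\theta\ge0$, which gives $R^2+2\theta\,\bar o^\top Wg\ge0$. Hence $\bar o^\top Wg>0$, and the ray through $g$ meets $\bar o+H$ exactly once. Therefore $P$ has exactly $\sum_w2^{n-m-h(w)}$ points of norm $R$. As the vectors $d_f$ have equal length, $P$ is a dilate of the polytope of Lemma~\ref{lem:far}, and the count follows.

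\emph{Step 4: positive independence.} It suffices to find, for each $f\in\mathcal N$, some $g\in H$ whose dot product is negative with $f$ and nonnegative with the rest of $\mathcal N$. Writing $g=Ex$, the vector $d_f$ is then the only vector of $\D$ having a positive dot product with $x$, so it is not in the positive span of the others.

For $f_j^\pm$, take $g=(0,\mp e_j)$. For $f_i$, take
$$g=(\tau_i\hat v-r_i,\,0),\qquad \tau_i=\frac{o^\top Sr_i}{o^\top S\hat v}.$$
As $\delta\downarrow0$, the product $\delta\,o^\top Sr_i$ tends to $\hat v^\top Lr_i>0$. The denominator
$$o^\top S\hat v=\delta\sum_jz_j(a_j^\top\hat v)^2+\sum_{l=1}^m\xi_l\,r_l^\top S\hat v$$
has a finite positive limit. So $\tau_i$ is well defined for small $\delta$, it tends to $+\infty$, and $g\in H$. Now $a_l^\top(\tau_i\hat v-r_i)$ equals $-1$ for $l=i$ and $0$ for the other $l\le m$. It is positive for $l\in J$ once $\delta$ is small, because $a_l^\top\hat v>0$. Thus $\D$ is a positive basis.
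\end{proof}

\section{Complexity}\label{sec:complexity}

Two quantities are examined in this section: the number of iterations of basis enumeration, and the size of its output. For a positive basis of $\R^n$ of size $s$, write
$$k=s-n,\qquad m=2n-s,$$
so that $k+m=n$ and $s=2k+m$. The number of iterations is considered first.

\begin{theorem}\label{thm:count}
For $n+1\le s\le2n$, the largest number of bases contained in a positive basis of $\R^n$ of size $s$ is
$$N(n,s)=\sum_{j\ge0}\binom kj\binom mj2^{k-j}.$$
Moreover, $(\max_sN(n,s))^{1/n}\to(3+\sqrt5)/2$ as $n\to\infty$.
\end{theorem}
\begin{proof}
Fix $k$ of the pairs in Lemma~\ref{lem:pairs}. A basis meets each of them. If it contains both members of exactly $j$ of them, then it omits exactly $j$ of the other $m$ vectors. There are $\binom kj2^{k-j}\binom mj$ such subsets, which gives the upper bound.

For equality, let $A$ be the $m\times k$ Cauchy matrix with entries $A_{il}=1/(i+l)$. All its square submatrices are invertible. Let
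$$\D=\begin{bmatrix}-I_m&A&A\\0&I_k&-I_k\end{bmatrix}.$$
This matrix has rank $n$, and $(2A\one,\one,\one)$ is a strictly positive vector in its kernel. Each column has a nonzero entry whose sign occurs nowhere else in its row. So $\D$ is a positive basis. Pair the corresponding columns of the last two blocks. A subset of the kind counted above has determinant $\pm2^j$ times a $j\times j$ minor of $A$ (equal to $1$ if $j=0$), so it is a basis.

Finally, summing over $k$ and $m$ first,
$$\sum_{k,m,j\ge0}\binom kj\binom mj2^{k-j}z^{k+m}
=\sum_{j\ge0}\frac{z^{2j}}{\bigl((1-2z)(1-z)\bigr)^{j+1}}=\frac1{1-3z+z^2}.$$
The coefficient of $z^n$ is $1+\sum_sN(n,s)$ on the left, and is the Fibonacci number $F_{2n+2}$ on the right. The sum over $s$ has $n$ terms, so the limit follows.
\end{proof}

For $s=n+1$ and $s=2n$, the formula gives the values $n+1$ and $2^n$ found in \cite{Hare2020}. One may hope that the structure of a positive basis allows most of its bases to be skipped. The next definition makes this precise.

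\begin{definition}[Sufficient family]
A family $\mathcal F$ of bases contained in a positive basis $\D$ is sufficient if, for every invertible $T$, the set $T\D$ has an optimal basis $T\B$ with $\B\in\mathcal F$.
\end{definition}

Consider a rule that selects the bases to be examined from $\ker\D$ alone, where the input $\D$ is not normalized beforehand. Since $\ker(T\D)=\ker\D$, the rule selects the same indices for every $T\D$. If it always leads to the correct cosine measure, then the family it selects is sufficient. This covers every rule based on which subsets are linearly or positively dependent, or on the sign patterns of the dependencies.

\begin{corollary}\label{cor:prune}
Let $\D$ be a positive basis of $\R^n$ of size $s$. If $s<2n$, then the only sufficient family is the family of all bases in $\D$, which has $N(n,s)$ members in the worst case. If $s=2n$, then the smallest sufficient families have $2^{n-1}$ members.
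\end{corollary}
\begin{proof}
Let $\B\subset\D$ be a basis, take $T$ from Theorem~\ref{thm:every}, and let $T\B'$ be optimal for $T\D$.

If $s<2n$, then $u_{T\B'}=u_{T\B}$. The two bases share a vector, so $\gamma_{T\B'}=\gamma_{T\B}$. Thus $T\B'$ lies in the active set $T\B$, and $\B'=\B$.

If $s=2n$, then $u_{T\B'}=\pm u_{T\B}$. The vectors of $T\B'$ have positive dot products with $u_{T\B'}$, so $\B'$ is $\B$ or $\D\setminus\B$. A sufficient family therefore meets each of the $2^{n-1}$ complementary pairs of bases. One basis from each pair is enough, because every image $T\D$ is symmetric about the origin after normalization.
\end{proof}

Corollary~\ref{cor:prune} does not apply to methods that use the lengths of the vectors to discard bases, such as the vertex enumeration of \cite{HareSun2025}. However, any method that lists the cosine vector set needs at least one operation for each element. Let $\kappa(n,s)$ be the largest value of $|\V(\D)|$ over the positive bases of $\R^n$ of size $s$, and let $\kappa(n)=\max_s\kappa(n,s)$. The following upper bound shows where Theorem~\ref{thm:lift} is sharp.

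\begin{proposition}\label{prop:upper}
For $n+1\le s\le 2n$,
\begin{equation}\label{eq:upper}
\kappa(n,s)\le2^{k-m}\sum_{j=0}^m\binom mj\Phi_k(j).
\end{equation}
If $m=3$, then also $\kappa(n,s)\le(n+1)2^{n-4}$.
\end{proposition}
\begin{proof}
Let $\D$ be scaled as in Lemma~\ref{lem:pairs}, and let $b^0_l=\|d_l\|$. By Lemma~\ref{lem:far}, it is enough to bound the number of vertices of $P(b^0)$. As $b\to b^0$, the polytope $P(b)$ is squeezed between dilates of $P(b^0)$ with ratios tending to $1$. Each vertex of $P(b^0)$ is the unique maximizer of a linear function, and so is a limit of vertices of $P(b)$. Hence $P(b)$ has at least as many vertices as $P(b^0)$ when $b$ is close to $b^0$.

Let $Z=[z_1\ \cdots\ z_s]$ be a $k\times s$ matrix whose rows form a basis of $\Lambda$. Choose $b$ close to $b^0$ so that $\beta=Zb$ is not in the span of any $k-1$ columns of $Z$. The map $x\mapsto b-\D^\top x$ identifies $P(b)$ with
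$$Y=\{y\in\R^s:y\ge0,\ Zy=\beta\}.$$
The vertices of $Y$ correspond, through their supports, to the $k$-element sets $X$ for which $\beta$ is a positive combination of the columns $z_l$, $l\in X$. These columns are necessarily linearly independent.

By Lemma~\ref{lem:pairs}, $z_{p_j}=z_{p_j'}$, and every column of $Z$ lies in $\pspan(z_{p_1},\dots,z_{p_r})$. The same is true of $\beta$. By Carath\'eodory's theorem, after renumbering the pairs, $J=\{p_1,\dots,p_k\}$ is the support of a vertex $v$ of $Y$. Let $I$ be the set of the $m$ indices outside the first $k$ pairs. For $K\subset I$, let $Q_K$ be the face of $Y$ formed by the points supported in $J\cup K$. The entries indexed by $K$ are affine coordinates on $Q_K$, and all small nonnegative values of them are feasible. So $Q_K$ has dimension $|K|$ and at most $|K|+k$ facets.

A vertex of $Q_I$ with support $X$ yields $2^{|X\cap J|}$ vertices of $Y$, by replacing any of the indices $p_j\in X\cap J$ with $p_j'$. Every vertex of $Y$ arises exactly once in this way. Moreover, $2^{|X\cap J|}=2^{k-m}2^{m-|X\cap I|}$, and $2^{m-|X\cap I|}$ is the number of faces $Q_K$ that contain the vertex. Writing $f_0$ for the number of vertices,
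\begin{equation}\label{eq:faces}
f_0(Y)=2^{k-m}\sum_{K\subset I}f_0(Q_K).
\end{equation}
Theorem~\ref{thm:ubt} now gives \eqref{eq:upper}.

Let $m=3$. The three polygons $Q_K$ with $|K|=2$ are the facets of $Q_I$ through $v$. At most one other facet shares an edge with all three. Otherwise, joining $v$ and interior points of two such facets to interior points of the three polygons would embed the graph $K_{3,3}$ in the boundary of $Q_I$. There are at most $n-3$ other facets, so the three polygons have at most $6+2(n-3)+1=2n+1$ edges in total. By \eqref{eq:faces},
$$f_0(Y)\le2^{n-6}\bigl(1+6+(2n+1)+(2n-4)\bigr)=(n+1)2^{n-4},$$
as required.
\end{proof}

\begin{theorem}\label{thm:exact}
Whenever the indicated size is at least $n+1$,
\begin{align*}
\kappa(n,2n)&=2^n,&\kappa(n,2n-1)&=3\cdot2^{n-2},\\
\kappa(n,2n-2)&=(n+5)2^{n-4},&\kappa(n,2n-3)&=(n+1)2^{n-4}.
\end{align*}
For each fixed $m\ge0$, $\kappa(n,2n-m)=\Theta(n^{\lfloor m/2\rfloor}2^n)$ as $n\to\infty$.
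\end{theorem}
\begin{proof}
All the upper bounds follow from Proposition~\ref{prop:upper}. For $m=0$, equality is attained by $[I\ \ {-I}]$. For $m=1$, take three equally spaced unit vectors in a plane, which have three cosine vectors. Add the signed coordinate directions of the orthogonal complement and use Lemma~\ref{lem:sum}.

For $m=2$, apply Theorem~\ref{thm:lift} to a regular $n$-gon. One vertex has $h=0$, two have $h=1$, and $n-3$ have $h=2$. The number of cosine vectors is
$$2^{n-2}\Bigl(1+\frac22+\frac{n-3}4\Bigr)=(n+5)2^{n-4}.$$

For $m=3$, a wedge over a polygon is used; such wedges are known to be inscribable \cite[Section 3.1]{Doolittle2020}. Let $Q_0$ be an $(n-1)$-gon inscribed in the unit circle. Let $\ell$ be an affine function that is zero on one edge and positive on the rest of $Q_0$. The polytope
$$Q=\{(w,t):w\in Q_0,\ |t|\le\ell(w)\}$$
is simple and has $n$ facets. Its vertices lie on the surface $\|w\|^2+\epsilon(t^2-\ell(w)^2)=1$, which is an ellipsoid for small $\epsilon>0$. So Theorem~\ref{thm:lift} applies to an affine image of $Q$. Let $v$ be a vertex with $\ell=0$. Its three neighbours have $h=1$. Each of the other $2(n-4)$ vertices lies on exactly one facet through $v$, namely $t=\ell(w)$ or $t=-\ell(w)$, and so has $h=2$. The number of cosine vectors is
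$$2^{n-3}\Bigl(1+\frac32+\frac{n-4}2\Bigr)=(n+1)2^{n-4}.$$

Finally, fix $m\ge2$ and let $q=\lfloor m/2\rfloor$. Split $n$ (if $m$ is even) or $n-2$ (if $m$ is odd) into $q$ nearly equal integers $n_1,\dots,n_q$. In mutually orthogonal subspaces, take a positive basis attaining $\kappa(n_i,2n_i-2)$ for each $i$, together with three equally spaced vectors in a plane if $m$ is odd. The union has size $2n-m$. By Lemma~\ref{lem:sum}, it has at least $\prod_i(n_i+5)2^{n_i-4}=\Omega(n^q2^n)$ cosine vectors.
\end{proof}

When $m$ is allowed to grow with $n$, the gain over $2^n$ becomes exponential.

\begin{theorem}\label{thm:growth}
The equality $\kappa(n)=2^n$ holds for $2\le n\le11$, while $\kappa(n)>2^n$ for $n\ge12$. For all $n\geq2$,
$$\frac8{19}(2.053)^n\le\Bigl(\frac{19}8\Bigr)^{\lfloor n/33\rfloor}2^n\le\kappa(n)\le2(2.2)^n .$$
The lower bound is achieved by positive bases with cosine measure at least $c_0/\sqrt n$, where $c_0>0$ is an absolute constant.
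\end{theorem}
\begin{proof}
For $n\ge12$, Theorem~\ref{thm:exact} gives $\kappa(n)\ge(n+5)2^{n-4}>2^n$. Let $n\le11$. If $k\ge8$, then $m\le3$, and the values in Theorem~\ref{thm:exact} are at most $2^n$. If $k\le7$, then $\Phi_k(j)\le3^j$ for all $j$. Indeed, this holds for $j\le2$, and $\Phi_k(j+2)\le(k+1)\Phi_k(j)$ for $j\ge1$. So \eqref{eq:upper} gives $\kappa(n,s)\le2^{k-m}4^m=2^n$. The value $2^n$ is attained at $s=2n$.

By Theorem~\ref{thm:exact}, $\R^{33}$ has a positive basis $\D_*$ with $38\cdot2^{29}=\frac{19}8\,2^{33}$ cosine vectors. Place $\lfloor n/33\rfloor$ copies of $\D_*$ in mutually orthogonal subspaces, and use signed coordinate directions in the remaining dimensions. By Lemma~\ref{lem:sum}, the resulting positive basis $\D$ has $(19/8)^{\lfloor n/33\rfloor}2^n$ cosine vectors, and $\cm(\D)^{-2}\le n\,\cm(\D_*)^{-2}$. Since $2(19/8)^{1/33}>2.053$, the lower bounds follow.

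For the upper bound, let $0<\rho<1$. The binomial theorem gives $\binom{k+i}{k}(1-\rho^2)^k\rho^{2i}\le1$ for $i\geq0$, so $\Phi_k(j)\le2(1-\rho^2)^{-k}\rho^{-j}$. By \eqref{eq:upper},
$$\kappa(n,s)\le2\Bigl(\frac2{1-\rho^2}\Bigr)^k\Bigl(\frac{1+1/\rho}2\Bigr)^m .$$
For $\rho=3/10$, the two fractions are $200/91$ and $13/6$, and both are less than $2.2$.
\end{proof}

\begin{example}[The first dimension with more than $2^n$ cosine vectors]
A maximal positive basis of $\R^{12}$ contains $4096$ bases and has at most $4096$ cosine vectors. Examining $2048$ of its bases is enough to obtain the cosine measure. A positive basis of $\R^{12}$ of size $22$ can contain
$$N(12,22)=2^{10}+20\cdot2^9+45\cdot2^8=22784$$
bases, each of which is the only optimal basis of some linear image. Theorem~\ref{thm:lift}, applied to the regular $12$-gon, gives a positive basis of the same size with $17\cdot2^8=4352$ cosine vectors.
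\end{example}

\section{Conclusion and open directions}\label{sec:conclusion}

This paper has established two limits on improving basis enumeration for positive bases. First, when $s<2n$, the linear dependencies of the unnormalized vectors cannot rule out a single basis. A method that relies only on them must examine $N(n,s)$ bases in the worst case, which is $(2.618\ldots)^{n+o(n)}$ at the worst size. Second, any method that lists the cosine vector set needs $\Omega(2.053^n)$ operations in the worst case. In both senses, the hardest positive bases in high dimension have intermediate size. Neither statement bounds the running time of an unrestricted algorithm that returns only the value of the cosine measure.

The growth rate of $\kappa(n)$ has not been determined. By Lemma~\ref{lem:sum} and Fekete's lemma, $\kappa(n)^{1/n}$ converges, and Theorem~\ref{thm:growth} places the limit between $2(19/8)^{1/33}$ and $2.2$. The upper bound counts all vertices of a polytope and ignores the fact that the relevant ones lie on a sphere, so it is the natural place to seek an improvement.

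The next size to study is $s=2n-4$. Theorem~\ref{thm:lift} relates it to the number of vertices of an inscribed simple four-dimensional polytope with $n$ facets. For such polytopes the upper bound theorem is not always attained \cite{Doolittle2020}.

Finally, the maps in Lemma~\ref{lem:flat} are nearly singular. It would be useful to know how small a sufficient family can be when only images with cosine measure above a given threshold are considered.

\end{document}
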